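# Improving the *Tug-of-War* sketch when only the number of distinct elements is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pratap, Verma and Kulkarni reduce the variance of the Tug-of-War (AMS) estimate of $F_2$ with a control variate. Their gain is written in terms of the stream length $F_1$ and the number of distinct elements $F_0$, and it is large when $\delta=1-F_1^2/(F_0F_2)$ is small. However, evaluating their control variate requires knowing *which* elements occur. We determine what can be gained from knowing only *how many* occur. For a universe of size $n$ and $k,1/\delta\le n^{1/60}$, the best relative mean squared error of a linear sketch with $k$ counters, given $F_0$ and $F_1$ exactly, is
$$\Theta\left(\min\left\{\delta^2,\ \frac{\delta\log(2/\delta)\log n}{k},\ \frac1k\right\}\right).$$
A new unbiased estimator attains the middle term. When the first two terms are much larger than the third, the optimal error is $(2+o(1))/k$. In that regime no control variate, and no other linear sketch, improves even the leading constant of Tug-of-War.

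## 1 Introduction

Many data streams use a small, unknown part of a large universe. A router sees few of the possible addresses, and a database column contains few of the possible keys. The number of distinct keys is often recorded even when their list is too large to keep. We ask how much this number helps in estimating the second frequency moment.

Let $\mathbf f\in\mathbb R_{\ge0}^n$ be the nonzero frequency vector of a possibly weighted stream. Write $F_0$ for the size of its support, $F_1=\sum_if_i$ and $F_2=\sum_if_i^2$. We call
$$\delta(\mathbf f)=1-\frac{F_1^2}{F_0F_2}\in[0,1)$$
the *unevenness* of the stream. It vanishes exactly when all nonzero frequencies are equal, and $1-\delta(\mathbf f)$ is Jain's fairness index [JCH] of those frequencies.

The Tug-of-War sketch [AMS] draws random signs $Y_i$ and estimates $F_2$ by $X=(\sum_if_iY_i)^2$. The average of $k$ copies has relative variance at most $2/k$. Pratap, Verma and Kulkarni [PVK] correct $X$ with the control variate $(\sum_iY_i)^2-F_0$, where the sum runs over the distinct elements. This lowers the relative variance to at most $4\delta(\mathbf f)/k$ (Section 2.1).

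Their paper identifies the distinct elements with the universe, so the sum can be read from the hash function. When the support is unknown, the sum is no longer a linear function of the stream. The variance formula still makes sense, since it mentions the support only through $F_0$. This suggests our question:

> *Given $F_0$ and $F_1$ exactly, but not the support, can any sketch achieve this variance reduction?*

The answer is no, and the loss is exactly a factor of order $\log(2/\delta)\log n$, until the gain disappears altogether.

### 1.1 Our approach – moving the control variate to a sparse sample

A sample containing $O(\log n)$ distinct elements can be recovered exactly, so a control variate can be evaluated on it. Such a sample misses rare large frequencies. We therefore connect it to the whole stream by a telescoping sum over the sampling rates $1,\frac12,\frac14,\dots$.

If $U$ and $U'$ are normalised Tug-of-War counters for the two halves of a sample, then both $(U+U')/\sqrt2$ and $(U-U')/\sqrt2$ are normalised counters for the whole sample. The two pairs have the same sum of squares. After we truncate the squares, the difference between consecutive rates is therefore *exactly zero* unless some counter is unusually large. For a nearly even stream this is rare.

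For the lower bound we hide the unevenness in spikes whose height is one of $\Theta(\log n)$ random scales. We show that every sketch must divide its counters among these scales. Spikes that it cannot resolve act on it like extra Gaussian noise.

### 1.2 Our results

A *sketch with $k$ counters* is a random matrix $A\in\mathbb R^{k\times n}$. Its distribution may depend on $F_0$ but not otherwise on $\mathbf f$. Its *estimator* $T$ is an arbitrary randomised function of $A$, $A\mathbf f$, $F_0$ and $F_1$. Define
$$R(n,k,\delta)=\inf_{A,T}\ \sup_{\mathbf f:\,\delta(\mathbf f)\le\delta}\ \mathbb E\left(\frac{T}{F_2}-1\right)^2 .$$
Throughout, $L=\lceil\log_2n\rceil$, and $n$ exceeds a sufficiently large constant.

**Theorem 1.** *Let $1/n\le\delta\le1/L$. There is a sketch with at most $30L$ counters, and an estimator $T$, such that $\mathbb E[T]=F_2$ for every $\mathbf f$, and*
$$\mathrm{Var}[T]=O\big(\delta\log(2/\delta)\big)\,F_2^2\qquad\text{whenever }\delta(\mathbf f)\le\delta .$$

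Both logarithms are necessary.

**Theorem 2.** *For $1\le k\le n^{1/60}$ and $n^{-1/60}\le\delta\le1$,*
$$R(n,k,\delta)=\Theta\left(\min\left\{\delta^2,\ \frac{\delta\log(2/\delta)\log n}{k},\ \frac1k\right\}\right).$$

**Theorem 3.** *In the same range, if $\delta^2k\to\infty$ and $\delta\log(2/\delta)\log n\to\infty$, then*
$$R(n,k,\delta)=\frac{2+o(1)}{k}.$$

These conclusions do not depend on infinite precision.

**Theorem 4.** *Fix $a\ge8$. Restrict $A$ to integer entries of absolute value at most $n^a$, and $\mathbf f$ to integer vectors with $F_1\le n^b$. For $b=7$, Theorem 2 remains true, with constants depending on $a$. For each $\gamma>0$ there is $b=b(a,\gamma)$ such that $\liminf kR\ge2/(1+\gamma)$ under the hypotheses of Theorem 3.*

#### 1.2.1 Comment on the overhead of the estimate

The sketch in Theorem 1 does not depend on $\delta$. That parameter only sets a threshold in the estimator, and a wrong guess introduces no bias. As in [PVK], $F_0$ is available before the stream. We use fully independent signs, and we count counters rather than random bits.

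#### 1.2.2 Comment on the variance reduction

The three terms in Theorem 2 correspond to three estimators: the value $F_1^2/F_0$, the estimator of Theorem 1, and plain Tug-of-War. One of them is always optimal up to a constant factor.

When $\delta^2k$ is large, knowing $F_0$ starts to help at $\delta\asymp1/(\log n\log\log n)$. For any fixed $\delta>0$, however small, it gives asymptotically no improvement in the worst case. By contrast, knowing the support gives error at most $2\delta^2/k$.

**Known results on related problems.** Control variates were applied to frequency estimation in [PK]. Bias-aware sketches [CZ] remove a value common to the coordinates of the whole universe. Gains for nearly uniform or bounded frequencies appear in [CGP, SWZ], but these assume a bound on the largest frequency or on its ratio to the smallest. A bound on $\delta(\mathbf f)$ permits large frequencies, and they are the source of the difficulty here.

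The standard $\Omega(1/\varepsilon^2)$ dimension bounds [GW, GLW+] use signed Gaussian inputs and no side information. We know of no earlier bound for unknown support that is sharp in $\delta$.

Several ingredients have precedents:

- Geometric subsampling is used for moments in [IW, BO].
- Our differences are a form of antithetic multilevel Monte Carlo [GS]. Telescoping over accuracy levels is used for sketches in [WXZ].
- Hiding spikes in Gaussian noise follows [ANPW], and Section 4 adapts the short kernel vectors of [GLW+].
- A logarithmic cost from multiple scales appears in the bit lower bound of [BZ]. An extra logarithm is also known to be necessary for perfect $\ell_2$ sampling; see the account in [WZ].

**Organization of the paper.** Section 2 collects the tools. Section 3 proves Theorems 1–3, Section 4 proves Theorem 4, and Section 5 lists open questions. Deferred proofs are in the Appendix.

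## 2 Background

| Notation | Meaning |
|---|---|
| $\mu$ | the mean nonzero frequency $F_1/F_0$ |
| $\Delta$ | $\delta\log(2/\delta)\log n$ |
| $\mathrm{TV}$ | total variation distance |
| $\lVert u\rVert_\Sigma^2$ | $u^\top\Sigma^+u$ if $u\in\mathrm{range}(\Sigma)$, and $\infty$ otherwise |

**Fact 5.** *The following standard bounds hold.*

1. *(Bernstein) A sum $W$ of independent centred variables, each bounded in absolute value by $B$ and with total variance $1$, satisfies $\Pr[|W|>u]\le2\exp(-u^2/(2+2Bu/3))$.*
2. *(Chernoff) A binomial variable with mean at most $s/6$ exceeds $s$ with probability at most $2^{-s}$.*
3. *(Pinsker) In dimension $d$, $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(u,\Sigma))\le\|u\|_\Sigma$. For $0\le\eta\le\frac12$, $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,(1-\eta)\Sigma))\le\eta\sqrt d$.*
4. *(Pinsker) $\mathrm{TV}(\mathrm{Poi}(\theta w)^{\otimes m},\mathrm{Poi}(\theta_0w)^{\otimes m})\le|\theta-\theta_0|\sqrt{mw/\theta_0}$.*

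The next three lemmas are known. The Appendix derives them in the form we use.

**Lemma 6 (Prony's method).** *For $z\in\mathbb R^n_{\ge0}$, the sums $\sum_iz_ii^e$, $0\le e\le2s$, determine whether $z$ has at most $s$ nonzero entries. If it does, they determine $z$.*

**Lemma 7 (after [CLM+]).** *Let $a_1,\dots,a_n\in\mathbb R^d$. Let $S$ contain each index independently with probability $r$, and put $\Sigma_S=\sum_{i\in S}a_ia_i^\top$. Then $\mathbb E\sum_i\min\{1,\|a_i\|^2_{\Sigma_S}\}\le2d/r$.*

**Lemma 8 (van Trees; see [GL]).** *Every randomised estimator $\tilde h$ based on $\Gamma\sim\mathcal N(0,(1+h)I_d)$ satisfies*
$$\sup_{h\in[0,\varepsilon]}\mathbb E(\tilde h-h)^2\ge\big(d/2+4\pi^2/\varepsilon^2\big)^{-1}.$$

### 2.1 Revisiting the control variate of [PVK]

In this subsection all sums run over the support. With coefficient $\mu^2$, the corrected estimate is
$$X-\mu^2\sum_{i\ne j}Y_iY_j=F_2+\sum_{i\ne j}(f_if_j-\mu^2)Y_iY_j .$$
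Its variance is
$$2\sum_{i\ne j}(f_if_j-\mu^2)^2\le2\big(F_2^2-F_1^4/F_0^2\big)\le4\delta(\mathbf f)F_2^2 .$$
(The optimal reduction is twice the one stated in [PVK, Theorem 1], because $(i,j)$ and $(j,i)$ give the same monomial.)

With a known support one can also centre the stream, in the spirit of [CZ]. The estimate $F_1^2/F_0+(\sum_i(f_i-\mu)Y_i)^2$ is unbiased, and its variance is at most $2\delta(\mathbf f)^2F_2^2$.

## 3 Analysis

### 3.1 Variance reduction without the support – Proof of Theorem 1

Put $s=12L$. If $F_0\le s$, Lemma 6 recovers $\mathbf f$, so assume $F_0>s$. Let $\lambda_j=2^{-j}F_0$, and choose $J$ with $\lambda_J\in[L,2L)$.

A *level-$j$ vector* has independent entries, equal to $+1$ and $-1$ with probability $2^{-j-1}$ each and to $0$ otherwise. Define
$$W_j(\xi)=\frac{\langle\xi,\mathbf f\rangle}{\mu\sqrt{\lambda_j}},\qquad W_j^\flat(\xi)=\frac1{\sqrt{\lambda_j}}\sum_{i:f_i>0}\xi_i .$$
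When the argument is omitted, it is a level-$j$ vector. Set
$$\Lambda=48\ln(1/\delta)\in[1,36L],\qquad\psi(w)=\min\{w^2,\Lambda\}.$$

**Algorithm 1.** All draws below are independent.

1. Draw a level-$0$ vector and store its inner product with $\mathbf f$. Let $D_{\rm top}=W_0^2-\psi(W_0)$.
2. For each $0\le j<J$, draw a level-$j$ vector. Split it as $\xi'+\xi''$ by assigning each entry to one part with a fair coin. Store $\langle\xi',\mathbf f\rangle$ and $\langle\xi'',\mathbf f\rangle$. With $U=W_{j+1}(\xi')$ and $U'=W_{j+1}(\xi'')$, let
$$D_j=\frac12\left[\psi\Big(\frac{U+U'}{\sqrt2}\Big)+\psi\Big(\frac{U-U'}{\sqrt2}\Big)-\psi(U)-\psi(U')\right].$$
3. Draw a level-$J$ vector $\xi$. Store $\langle\xi,\mathbf f\rangle$ and the $2s+1$ sums of Lemma 6 for $z_i=|\xi_i|f_i$. The control variate is $Z=\psi(W_J^\flat(\xi))$ if $z$ has at most $s$ nonzero entries, and $Z=0$ otherwise. Let
$$D_{\rm bot}=\psi(W_J(\xi))-(Z-\mathbb E[Z]).$$
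4. Output $T=\dfrac{F_1^2}{F_0}\Big(D_{\rm top}+\sum_{j<J}D_j+D_{\rm bot}\Big)$.

The algorithm stores $2J+2s+3\le30L$ counters.

**How to compute $Z$ and $\mathbb E[Z]$.** Lemma 6 gives $Z$. Its mean depends on the stream only through $F_0$:
$$\mathbb E[Z]=\sum_{m=0}^s\Pr[\mathrm{Bin}(F_0,2^{-J})=m]\sum_{u=0}^m\binom mu2^{-m}\,\psi\Big(\frac{2u-m}{\sqrt{\lambda_J}}\Big).$$

For the analysis, scale so that $\mu=1$. Put $d_i=f_i-1$ on the support and $d_i=0$ elsewhere, and let
$$v=\frac1{F_0}\sum_id_i^2=\frac{\delta(\mathbf f)}{1-\delta(\mathbf f)}.$$
Then $W_j=W_j^\flat+E_j$, where $E_j=\lambda_j^{-1/2}\sum_i\xi_id_i$ and $\mathbb E[E_j^2]=v$. The important feature of the next lemma is that the term linear in $v$ carries no factor $L$.

**Lemma 9.** *Let $\pi_j=\Pr[W_j^2>\Lambda]$. Then*
$$\sum_{j=0}^J\pi_j=O\big(v/\Lambda+Lv^2/\Lambda^2+Le^{-\Lambda/16}\big).$$

*Proof.* Since $\Lambda\le36\lambda_j$, Bernstein's inequality gives $\Pr[|W_j^\flat|>\sqrt\Lambda/2]\le2e^{-\Lambda/16}$.

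Call $i$ *large at level $j$* if $d_i^2>\Lambda\lambda_j$. The probabilities that some large index is sampled sum, over all levels, to at most
$$\sum_i\ \sum_{j:\,\lambda_j<d_i^2/\Lambda}\frac{\lambda_j}{F_0}\le\sum_i\frac{2d_i^2}{\Lambda F_0}=\frac{2v}\Lambda .$$

Let $E_j'$ be $E_j$ with the large indices removed. Expanding the fourth moment gives
$$\sum_j\mathbb E[(E_j')^4]\le3(J+1)v^2+\sum_i\frac{d_i^4}{F_0}\sum_{j:\,\lambda_j\ge d_i^2/\Lambda}\frac1{\lambda_j}\le3(J+1)v^2+2\Lambda v .$$
By Markov's inequality, $\Pr[|E_j'|>\sqrt\Lambda/2]\le16\,\mathbb E[(E'_j)^4]/\Lambda^2$. The event $W_j^2>\Lambda$ implies one of the three events just bounded. ∎

*Proof of Theorem 1.* In Step 2, each of $\xi'$ and $\xi''$ is a level-$(j+1)$ vector, and each of $\xi'\pm\xi''$ is a level-$j$ vector. Hence
$$\mathbb E[D_j]=\mathbb E[\psi(W_j)]-\mathbb E[\psi(W_{j+1})].$$
The expectations telescope, and $\mathbb E[T]=(F_1^2/F_0)\,\mathbb E[W_0^2]=F_2$ for every $\mathbf f$.

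The summands of $T$ are independent, so we bound their variances separately.

*Middle levels.* Always $|D_j|\le\Lambda$. By the parallelogram law, $D_j=0$ unless one of its four arguments has square above $\Lambda$. Thus $\mathbb E[D_j^2]\le2\Lambda^2(\pi_j+\pi_{j+1})$.

*Top level.* We have
$$0\le D_{\rm top}\le2E_0^2+2(W_0^\flat)^2\,\mathbf 1\big[|W_0^\flat|>\sqrt\Lambda/2\big].$$
Here $\mathbb E[E_0^4]\le3v^2$ and $\mathbb E[(W_0^\flat)^8]\le105$. By Hoeffding's inequality, the indicated event has probability at most $2e^{-\Lambda/8}$. Cauchy–Schwarz gives $\mathbb E[D_{\rm top}^2]=O(v^2+e^{-\Lambda/16})$.

*Bottom level.* The function $\psi$ is $2\sqrt\Lambda$-Lipschitz. The vector $z$ has more than $s$ nonzero entries with probability at most $2^{-s}\le e^{-\Lambda/16}$. Therefore
$$\mathrm{Var}[D_{\rm bot}]\le\mathbb E(\psi(W_J)-Z)^2\le4\Lambda v+\Lambda^2e^{-\Lambda/16}.$$

Adding these bounds, and using Lemma 9 and $F_1^2/F_0\le F_2$, we obtain
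$$\mathrm{Var}[T]=O\big(v\Lambda+Lv^2+L\Lambda^2e^{-\Lambda/16}\big)F_2^2 .$$
If $\delta(\mathbf f)\le\delta$, then $v\le2\delta$. Also $L\delta\le1$ and $e^{-\Lambda/16}=\delta^3$. So the first term is $O(\delta\log(2/\delta))$ and the other two are $O(\delta)$. ∎

### 3.2 Reducing an arbitrary sketch to Gaussian counters

**The hard streams.** Put $H=n^{1/50}$, $p=H^{-2}$ and $r=H^{-4}$. For $\theta\in[0,\frac12]$, define a distribution $\mathcal D_\theta$ as follows.

Choose $t>0$ so that $t^2$ is uniform among the powers of two in $[H^{40},H^{44}]$. There are $L'=\Theta(\log n)$ choices. Put $q=\theta p/t^2$. Let $S$ contain each index with probability $r$, and set
$$x_i=B_i+tP_i+\mathbf 1[i\in S]\,(1+g_i/H),$$
where $B_i\sim\mathrm{Poi}(p-qt)$, $P_i\sim\mathrm{Poi}(q)$ and $g_i\sim\mathcal N(0,1)$. Given $t$, all these choices are independent. The three terms are an almost flat background, the spikes, and a small smoothing term.

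We now fix the number of distinct elements. Let
$$u_0=n\big(1-(1-r)e^{-p}\big),\qquad N=\lceil u_0+H^{30}\rceil,\qquad\mathcal U=S\cup\{i:B_i+P_i>0\}.$$
If $0\le N-|\mathcal U|\le4H^{30}$, give the value $n^{-2}$ to a uniformly random set of $N-|\mathcal U|$ indices outside $\mathcal U$. Otherwise do nothing. We call this *padding*. The resulting vector is $\mathbf f$.

**Lemma 10.** *We have $N=np(1+O(H^{-2}))$. With probability $1-O(1/H)$, all nonzero entries of $\mathbf f\sim\mathcal D_\theta$ are at least $n^{-2}$, and*
$$F_0=N,\qquad F_1=np\big(1+O(H^{-3/2})\big),\qquad F_2=np\big(1+\theta+O(H^{-3/2})\big).$$

The next lemma replaces Poisson jumps by Gaussian noise. It remains useful when individual jumps are somewhat larger than the noise, and this is what yields the factor $\log(2/\delta)$.

**Lemma 11.** *Let $G\sim\mathcal N(0,I)$ and $P_i\sim\mathrm{Poi}(q_i)$ be independent. Let $v_i$ be finitely many vectors with $C=\sum_iq_iv_iv_i^\top\preceq\kappa I$. Then*
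$$\mathrm{TV}\Big(G+\sum_i(P_i-q_i)v_i,\ \mathcal N(0,I+C)\Big)^2\le\kappa\sum_iq_i|v_i|^2\big(e^{|v_i|^2}-1\big).$$

Both lemmas are proved in the Appendix. The main step is the following proposition. The set $\mathcal E$ in it is needed only in Section 4.

**Proposition 12.** *Let $d\le H$, $1/H\le\delta\le1$ and $\theta_0=\delta/4$. Fix $A\in\mathbb R^{d\times n}$ and $\mathcal E\subseteq[n]$. There is a randomised map $\Phi$ such that, for all $h\in[0,\delta/4]$, if $\mathbf f\sim\mathcal D_{\theta_0+h}$ and $\Gamma\sim\mathcal N(0,(1+h)I_d)$, then*
$$\mathrm{TV}\big((A\mathbf f,\mathbf f_{\mathcal E}),\ \Phi(\Gamma)\big)=O\left(h\sqrt{\frac d\Delta}+\frac1H+\frac{|\mathcal E|}{H^{20}}\right).$$

*Proof.* Write $\theta=\theta_0+h$, and let $a_i$ be the columns of $A$. Since $\mathbf f_{\mathcal E}$ is observed, we may assume $a_i=0$ for $i\in\mathcal E$.

The map $\Phi$ draws $S$ and $t$ itself. We condition on them and modify the law of the observation in several steps. The *cost* of a step is its total variation distance, and we average the costs over $S$ and $t$.

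Let $\tau_i=\|a_i\|_{\Sigma_S}^2$. Call $i$ *heavy* if $\tau_i>H^{-14}$ or $i\in\mathcal E$, and *light* otherwise. Let $\mathcal H$ be the heavy set, and put $\tau=\sum_{i\text{ light}}\tau_i$. Lemma 7 gives
$$\mathbb E[\tau]\le2H^5,\qquad\mathbb E|\mathcal H|\le2H^{19}+|\mathcal E|. \tag{1}$$
The variables $g_i$ contribute an independent $\mathcal N(0,\Sigma_0)$ to $A\mathbf f$, where $\Sigma_0=H^{-2}\Sigma_S$. Every light column satisfies $\|a_i\|_{\Sigma_0}\le H^{-6}$.

*Step 1: remove the padding.* The padding is independent of the $g_i$. It occupies at most $4H^{30}$ of at least $n/2$ available positions, so it meets $\mathcal H$ with probability at most $8|\mathcal H|H^{-20}$. Otherwise it shifts the sketch by a vector of $\Sigma_0$-norm at most $1/n$. Replacing $\mathbf f$ by $x$ therefore costs at most $8|\mathcal H|H^{-20}+1/n$.

*Step 2: make the heavy coordinates independent of $\theta$.* For heavy $i$, replace $B_i+tP_i$ by a $\mathrm{Poi}(p)$ variable. This costs at most $|\mathcal H|(qt+q)\le2|\mathcal H|H^{-20}$.

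*Step 3: make the light background Gaussian.* Put $\Sigma=\sum_{i\text{ light}}a_ia_i^\top$ and $p'=p-qt$. Apply Lemma 11 in the range of $\Sigma_0$, to the light vectors $\Sigma_0^{-1/2}a_i$ with rates $p'$. Their squared norms are at most $H^{-12}$, and their matrix $C$ has trace $p'H^2\tau\le\tau$. So, at cost $O(\tau H^{-6})$, we may replace
$$\mathcal N(0,\Sigma_0)+\sum_{i\text{ light}}(B_i-p')a_i\qquad\text{by}\qquad\mathcal N(0,\Sigma_0)+\mathcal N(0,p'\Sigma).$$
Changing the last covariance to $p\Sigma$ costs at most $\sqrt d/t$.

By (1), the average cost so far is $O(1/H+|\mathcal E|H^{-20})$. The mean of $B_i+tP_i$ is $p$ for every $\theta$. Hence the sketch is now the sum of
$$\mathcal N(0,p\Sigma)+\sum_{i\text{ light}}t(P_i-q)a_i \tag{2}$$
and an independent vector. The joint law of that vector and the coordinates in $\mathcal E$ does not depend on $h$. It remains to simulate (2).

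Work in the range of $\Sigma$. For light $i$, define
$$v_i=t(p\Sigma)^{-1/2}a_i,\qquad\ell_i=\|a_i\|^2_\Sigma,\qquad w=p/t^2,\qquad s_i=|v_i|^2=\ell_i/w .$$
After multiplication by $(p\Sigma)^{-1/2}$, the vector (2) becomes
$$G+\sum_{i\text{ light}}(P_i-\theta w)v_i,\qquad G\sim\mathcal N(0,I),\quad P_i\sim\mathrm{Poi}(\theta w).$$
Moreover $w\sum_iv_iv_i^\top=I$ and $\sum_i\ell_i\le d$.

Let $\beta=\frac12\ln(2/\delta)$. Call a light index *exposed* if $s_i>\beta$, and *hidden* otherwise. Let $m$ be the number of exposed indices. The $\ell_i$ do not depend on $t$, so each $s_i$ doubles from one scale to the next. Summing geometric series, and using $e^s-1\le se^\beta/\beta$ for $0\le s\le\beta$, we get
$$\mathbb E_t[mw]=\mathbb E_t\sum_{i\text{ exposed}}\frac{\ell_i}{s_i}\le\frac{2d}{\beta L'},\qquad\mathbb E_t\sum_{i\text{ hidden}}\ell_i(e^{s_i}-1)\le\frac{2de^\beta}{L'} . \tag{3}$$

*Step 4: exposed spikes.* Replace $\theta$ by $\theta_0$ in the exposed terms. By Fact 5, changing the Poisson rates costs at most $h\sqrt{mw/\theta_0}$. The centring also changes, by $hw\sum_{\text{exposed}}v_i$. For every unit vector $u$,
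$$hw\sum_{i\text{ exposed}}\langle u,v_i\rangle\le h\sqrt{mw}\,\Big(w\sum_i\langle u,v_i\rangle^2\Big)^{1/2}\le h\sqrt{mw}.$$
Because $G$ is present, this shift costs at most $h\sqrt{mw}$. By (3) and Jensen's inequality, the average cost of this step is $O(h\sqrt{d/\Delta})$.

*Step 5: hidden spikes.* Split each hidden $P_i$ into independent Poisson variables of rates $\theta_0w$ and $hw$. Put $C_0=w\sum_{\text{hidden}}v_iv_i^\top\preceq I$. Apply Lemma 11, with $\kappa=h$, to $G$ and the centred parts of rate $hw$. It replaces their sum by $\mathcal N(0,I+hC_0)$ at cost at most
$$h\Big(\sum_{i\text{ hidden}}\ell_i(e^{s_i}-1)\Big)^{1/2}.$$
We have $e^\beta\le e^{2\beta}/\beta=2/(\delta\beta)$. So by (3), the average cost is again $O(h\sqrt{d/\Delta})$.

The only remaining dependence on $h$ is through the independent summand $\mathcal N(0,I+hC_0)$. Let $\Gamma'$ consist of the first $\mathrm{rank}(\Sigma)$ coordinates of $\Gamma$, and let $G'$ be a fresh standard Gaussian vector. Then $C_0^{1/2}\Gamma'+(I-C_0)^{1/2}G'$ has exactly this law. This defines $\Phi$. ∎

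### 3.3 The optimal variance reduction – Proofs of Theorems 2 and 3

Take any sketch and estimator whose error is at most $\rho$ on all streams of unevenness at most $\delta$. Append the all-ones row, which supplies $F_1$, and put $d=k+1\le H$.

Let $0<\varepsilon\le\delta/4$ and $h\in[0,\varepsilon]$. Run the sketch designed for $F_0=N$ on $\mathbf f\sim\mathcal D_{\theta_0+h}$, defining its output arbitrarily on invalid inputs. Let $\hat h$ be $T/(np)-1-\theta_0$, clipped to $[0,\varepsilon]$.

On the event of Lemma 10, we have $\delta(\mathbf f)\le\delta/2+O(H^{-3/2})\le\delta$, so the guarantee applies. On that event also
$$|\hat h-h|\le(1+\delta)\,|T/F_2-1|+O(H^{-3/2}).$$
The squared error of $\hat h$ never exceeds $\varepsilon^2$. Apply Proposition 12 with $\mathcal E=\emptyset$ to each realisation of the matrix. This turns $\hat h$ into an estimator based on $\Gamma$, and Lemma 8 then gives
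$$\frac1{d/2+4\pi^2/\varepsilon^2}\le\Big((1+\delta)\sqrt\rho+O(H^{-3/2})\Big)^2+\varepsilon^2\,O\Big(\varepsilon\sqrt{d/\Delta}+1/H\Big). \tag{4}$$

*Proof of Theorem 2.* For the lower bound, take
$$\varepsilon=c\,\min\big\{\delta,\ \sqrt{\Delta/d},\ 1/\sqrt d\big\}$$
with a small absolute constant $c$. The left side of (4) is at least $\varepsilon^2/41$, and the last term is at most $\varepsilon^2/100$. Since $\varepsilon=\Omega(1/H)$, it follows that $\rho=\Omega(\varepsilon^2)$.

For the upper bound, the estimator $F_1^2/F_0$ has error at most $\delta^2$, and Tug-of-War has error at most $2/k$. It remains to attain $O(\Delta/k)$.

- If $\delta>1/L$, then $\Delta=\Omega(1)$ and Tug-of-War suffices.
- If $k<30L$, then $\Delta/k=\Omega(\delta)$ and $F_1^2/F_0$ suffices.
- Otherwise, average $\lfloor k/(30L)\rfloor$ independent copies of Algorithm 1. ∎

*Proof of Theorem 3.* Tug-of-War gives $R\le2/k$.

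For the lower bound, note that $R$ is nondecreasing in $\delta$. Replace $\delta$ by $\min\{\delta,\max\{k^{-1/4},(\log n)^{-1/2}\}\}$. The hypotheses still hold, and now $\delta\to0$.

Fix $y>0$ and take $\varepsilon=y/\sqrt d$, which is eventually at most $\delta/4$. Since $\Delta\to\infty$, the last term of (4) is $o(1/d)$. Also $\sqrt d\,H^{-3/2}\to0$. Thus
$$\liminf d\rho\ge\big(1/2+4\pi^2/y^2\big)^{-1}.$$
Letting $y\to\infty$ and using $d/k\to1$ completes the proof. ∎

## 4 From theory to practice – integer streams and short counters

*Proof of Theorem 4.*

**Upper bound.** Only the power sums in Algorithm 1 have large coefficients. Reduce those coefficients modulo a prime in $(n^7,2n^7]$. Any $2s$ columns of the Vandermonde matrix remain independent over this prime field. Hence an $s$-sparse $z$ is the unique $s$-sparse solution.

Compute $Z$ from that solution if one exists, and put $Z=0$ otherwise. This changes $Z$ by at most $\Lambda$, with probability at most $2^{-s}$. The relative root mean squared error grows by at most $\Lambda n^{-6}$, which is negligible.

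**Lower bounds.** We simulate an integer sketch from a real one. Put $n'=\lfloor n/2\rfloor$, and use $\mathcal D_\theta$ in dimension $n'$, with $H=(n')^{1/50}$. Let $n_0=\lceil n'/H^4\rceil$ and $Q=n^a$. Let $K\ge n$ be an integer chosen below, and put $M=n^4K^2$.

Choose a uniformly random $S_0\subset[n'+n_0]$ of size $n_0$. Define an integer vector $\bar{\mathbf f}$ as follows:

- On $S_0$, its entries are $\lfloor M+\sqrt M g_i'\rfloor$, with independent standard Gaussians $g'_i$.
- On the other $n'$ positions of $[n'+n_0]$, it equals $\lfloor M\mathbf f\rfloor$, where $\mathbf f\sim\mathcal D_\theta$.
- Elsewhere it is zero.

With probability $1-O(1/H)$, this vector is nonnegative and has exactly $N+n_0$ nonzero entries, and $\bar{\mathbf f}/M$ satisfies the estimates for $F_1$ and $F_2$ in Lemma 10. In particular $F_1(\bar{\mathbf f})\le n^5K^2$. Note also that $N+n_0=n'p(1+O(H^{-2}))$.

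Let $A$ be the integer matrix with the all-ones row appended, and let $A_0$ be its restriction to $S_0$.

*Most columns are generated by $A_0$.* Call $j\in[n'+n_0]\setminus S_0$ *ordinary* if $a_j=A_0z_j$ for some $z_j\in\{0,\pm1\}^{S_0}$. Let $\mathcal E$ consist of the remaining $j$.

In any family of columns, those that are not $\{0,\pm1\}$-combinations of the others have distinct subset sums. There are therefore at most $(k+1)\log_2(2nQ+1)$ of them. Apply this to $S_0\cup\{j\}$ for a uniformly random $j$. By symmetry,
$$\mathbb E|\mathcal E|\le\frac{n'}{n_0+1}(k+1)\log_2(2nQ+1)\le H^{19}.$$

Let $V$ have columns $z_j$ at ordinary positions and zero columns on $\mathcal E$. Then
$$A\bar{\mathbf f}=\sum_{j\in\mathcal E}\lfloor Mf_j\rfloor a_j+A_0\big\lfloor M\mathbf 1+\sqrt Mg'+V\lfloor M\mathbf f\rfloor\big\rfloor . \tag{5}$$

*Removing the rounding.* Let $b_1,b_2,\dots$ be a maximal linearly independent family of integer vectors in $\ker A_0$ with entries bounded by $K$. Let $\Pi$ project onto the orthogonal complement of their span. Put $u=\sum_iu_ib_i$, with independent uniform $u_i\in[0,1)$, and put
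$$y=M\mathbf 1+\sqrt Mg'+MV\mathbf f .$$
Replace the last term of (5) by $A_0\lfloor y+u\rfloor$. This shifts a Gaussian of standard deviation $n^2K$ by a vector of length at most $n^{3/2}(K+1)$, so it costs $O(n^{-1/2})$.

The function $A_0\lfloor\cdot\rfloor$ is invariant under translation by each $b_i$, and $u$ is uniform on a fundamental domain of their lattice. Hence the law of $A_0\lfloor y+u\rfloor$ given $y$ depends only on $\Pi y$. The integer sketch can thus be simulated from the real sketch $\Pi V\mathbf f$ together with $\mathbf f_{\mathcal E}$. Both $\Pi V$ and $\mathcal E$ are independent of $\mathbf f$.

*Counting rows.* Let $d=\mathrm{rank}(\Pi)$, and choose $d$ coordinate vectors whose images under $\Pi$ are independent. By maximality of the $b_i$, the map $A_0$ is injective on $\{0,\dots,K\}^d$ in those coordinates. So $(K+1)^d\le(2nQK+1)^{k+1}$, which gives
$$d\le(k+1)\Big(1+\frac{\log(2nQ)}{\log K}\Big).$$

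For $K=n$, we get $d\le(a+3)(k+1)$ and $F_1\le n^7$. For $K=\max\{n,\lceil(2nQ)^{1/\gamma}\rceil\}$, we get $d\le(1+\gamma)(k+1)$, and $F_1$ is still polynomial in $n$.

In both cases the bound on $d$ is at most $H$ for large $n$. Proposition 12, averaged over $A$ and $S_0$, yields (4) with this bound in place of $d$. The two arguments of Section 3.3 now give the two claims. ∎

## 5 Conclusion

The control variate of [PVK] owes much of its power to knowledge of the support. With only the size of the support, a linear sketch can still exploit evenness, but it loses a factor $\Theta(\log(2/\delta)\log n)$. Once this loss outweighs the gain, and the trivial estimate is not accurate enough, Tug-of-War is asymptotically optimal, including its constant.

Our results are asymptotic, and we have not optimised the constants or the exponent $1/60$. Three questions remain: *(a)* whether nonlinear insertion-only algorithms can avoid the loss; *(b)* whether the same upper bound holds if $F_0$ is revealed only after the stream; and *(c)* what the exact constant is when $\delta\log(2/\delta)\log n$ stays bounded.

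## 6 Appendix

### 6.1 Missing proofs from Section 2

**Proof of Lemma 6.** The sums determine $\sum_iz_iP(i)^2$ for every polynomial $P$ of degree at most $s$. Since $z\ge0$, this is zero exactly when $P$ vanishes on the support of $z$. A nonzero such $P$ exists exactly when the support has size at most $s$. In that case the monic one of least degree has the support as its set of roots, and a Vandermonde system gives the values. ∎

**Proof of Lemma 7.** Put $\tau_i=\|a_i\|^2_{\Sigma_S}$ and $\tau_i^+=\|a_i\|^2_{\Sigma_{S\cup\{i\}}}$. If $i\in S$, then $\tau_i^+=\tau_i$. Otherwise $\tau_i^+=\tau_i/(1+\tau_i)$, read as $1$ when $\tau_i=\infty$. In both cases $\min\{1,\tau_i\}\le2\tau_i^+$.

The variable $\tau_i^+$ is independent of the event $i\in S$. Therefore
$$r\sum_i\mathbb E[\tau_i^+]=\mathbb E\sum_{i\in S}\tau_i=\mathbb E[\mathrm{rank}(\Sigma_S)]\le d .\qquad∎$$

**Proof of Lemma 8.** The van Trees inequality bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the information of the prior. It applies to an absolutely continuous prior that vanishes at the endpoints. The Fisher information here is $d/(2(1+h)^2)\le d/2$. The prior $(2/\varepsilon)\sin^2(\pi h/\varepsilon)$ on $[0,\varepsilon]$ has information $4\pi^2/\varepsilon^2$. ∎

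### 6.2 Missing proofs from Section 3

**Proof of Lemma 10.** We have $np=H^{48}$ and $u_0=n(p+O(H^{-4}))$, which gives the estimate for $N$.

Condition on $t$. All $|g_i|$ are at most $H/2$, except with probability at most $2ne^{-H^2/8}$. On that event $x$ has support $\mathcal U$, and its nonzero entries are at least $\frac12$.

The size $|\mathcal U|$ is binomial, with variance at most $n=H^{50}$. Its mean is $n(1-(1-r)e^{-(p-qt+q)})$, which lies in $[u_0-H^{30},u_0]$ because $0\le qt-q\le H^{-20}$. By Chebyshev's inequality, $0\le N-|\mathcal U|\le4H^{30}$ with probability $1-O(H^{-10})$. Then $F_0=N$, and the padding changes $F_1$ and $F_2$ by at most $1/n$.

The $x_i$ are independent. The variable $B_i+tP_i$ has mean $p$ and variance $p(1+\theta-\theta/t)$. Consequently
$$\mathbb E[x_i]=p\big(1+O(H^{-2})\big),\qquad\mathbb E[x_i^2]=p\big(1+\theta+O(H^{-2})\big),$$
$$\mathbb E[x_i^4]=O(p+qt^4)=O(pt^2).$$
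So $\sum_ix_i/(np)$ and $\sum_ix_i^2/(np)$ both have variance $O(t^2/(np))=O(H^{-4})$. Chebyshev's inequality at distance $H^{-3/2}$ completes the proof. ∎

**Proof of Lemma 11.** We use a continuous form of Lindeberg's replacement argument. Let $\varphi$ be the standard Gaussian density. For $\alpha\in[0,1]$, let $\nu_\alpha$ be the law of
$$\sum_i(P_i^\alpha-\alpha q_i)v_i+\mathcal N(0,(1-\alpha)C),\qquad P_i^\alpha\sim\mathrm{Poi}(\alpha q_i),$$
with independent summands. We must compare $\varphi*\nu_1$ with $\varphi*\nu_0$. Define
$$\zeta(y)=\sum_iq_i\Big[\varphi(y-v_i)-\varphi(y)+\partial_{v_i}\varphi(y)-\tfrac12\partial_{v_i}^2\varphi(y)\Big].$$
Differentiating the characteristic function of $\nu_\alpha$ gives
$$\partial_\alpha\hat\nu_\alpha(\omega)=\hat\nu_\alpha(\omega)\sum_iq_i\Big[e^{\mathrm i\langle\omega,v_i\rangle}-1-\mathrm i\langle\omega,v_i\rangle+\tfrac12\langle\omega,v_i\rangle^2\Big]=\hat\nu_\alpha(\omega)\,\frac{\hat\zeta(\omega)}{\hat\varphi(\omega)} .$$
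Hence $\varphi*\nu_1-\varphi*\nu_0=\int_0^1\zeta*\nu_\alpha\,d\alpha$. Convolution with a probability measure does not increase the $L^1$ norm, so
$$(2\,\mathrm{TV})^2\le\|\zeta\|_1^2\le\mathbb E\big[(\zeta/\varphi)^2(G)\big].$$

Now $\zeta/\varphi=\sum_iq_ir_{v_i}$, where
$$r_v(y)=e^{\langle v,y\rangle-|v|^2/2}-1-\langle v,y\rangle-\tfrac12\big(\langle v,y\rangle^2-|v|^2\big).$$
This is the Hermite expansion of $e^{\langle v,y\rangle-|v|^2/2}$ with the terms of degree $0$, $1$ and $2$ removed. By orthogonality of Hermite polynomials,
$$\mathbb E[r_u(G)r_v(G)]=\sum_{m\ge3}\frac{\langle u,v\rangle^m}{m!}\le\frac{\langle u,v\rangle^2}6\Big[\big(e^{|u|^2}-1\big)+\big(e^{|v|^2}-1\big)\Big].$$
The inequality uses $m!\ge6(m-2)!$ and $|\langle u,v\rangle|\le\max\{|u|^2,|v|^2\}$.

Finally, $\sum_jq_j\langle v_i,v_j\rangle^2=v_i^\top Cv_i\le\kappa|v_i|^2$. Summing over $i$ and $j$ gives
$$\mathbb E\big[(\zeta/\varphi)^2(G)\big]\le\frac\kappa3\sum_iq_i|v_i|^2\big(e^{|v_i|^2}-1\big),$$
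which proves the lemma. ∎
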